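# Matcher and Hamming Neural Networks on Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper compares Matcher and Hamming Neural Networks when the stored $n$-bit patterns are not random and their 1's are omitted independently. Suppose that a matcher network recalls every stored pattern at a fixed omission rate $p$, with error below a small constant depending on $p$. It is shown that a Hamming network storing the same patterns recalls all of them at omission rates $o(\tau)$, where $\tau=(\ln^2 n/n)^{1-p}$, and almost all of them at rates $o(\sqrt\tau)$. Both orders are best possible. It is also shown that for fixed $p\ge 3/8$ and any fixed average error probability, the best matcher network stores $\Theta(\sqrt n)$ times as many patterns as the best Hamming network.

## 1 Introduction

An associative memory often has to recognize a feature list from which some features are missing. The Matcher Neural Network (MNN) of Revesz [14] returns the smallest stored pattern that contains the input. The Hamming Neural Network (HNN) returns the nearest stored pattern. Lu and Revesz [8] compare the two on uniformly random patterns and obtain information rates that differ by a factor of less than two. The experiment that motivates their work, however, used a dictionary of 395 hand signs, on which the accuracies were 96% and about 33%. Such a dictionary is not random. How large can the advantage of the MNN be on an arbitrary dictionary?

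The present paper answers this question in terms of the omission rate. Suppose we know only that the MNN recalls a dictionary at a fixed rate $p\in(0,1)$, with a small fixed error probability. We ask up to which rate $q$ the HNN is guaranteed to recall the same dictionary. We also treat the $\lambda$-HNN, which charges a fixed weight $\lambda\ge1$ for each input feature that a stored pattern lacks. With $\tau=(\ln^2n/n)^{1-p}$, the answers up to constant factors are as follows.

| Patterns recalled by the MNN | Patterns to be recalled at rate $q$ | HNN | $\lambda$-HNN |
|---|---|---|---|
| all | all | $\tau$ | $\tau$ |
| all | almost all | $\sqrt\tau$ | $\tau^{1/(1+\lambda)}$ |
| almost all | almost all | $\tau$ | $\tau^{1/\lambda}$ |

Hence the MNN can tolerate polynomially more noise than the HNN on the same dictionary. On the other hand, the HNN always works polynomially beyond the trivial range $q=o(1/n)$, in which nothing is likely to be omitted.

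We also let each network choose its own best dictionary. For $p\ge3/8$ the MNN then stores $\Theta(\sqrt n)$ times as many patterns at the same average error probability. For small $p$ we obtain only the upper bound $O(\sqrt n)$ on this ratio.

Several results in coding theory are close to ours. The MNN is the maximum likelihood decoder of the Z-channel. Firer and Walker [4] construct a metric matched to this channel. Cotardo and Ravagnani [2] study the weighted distance of the $\lambda$-HNN for binary asymmetric channels. Hązła et al. [6] and Hassani et al. [5] transfer decoding guarantees from erasures to bit flips. They treat linear codes and optimal decoders, and their noise thresholds do not depend on $n$. The table above concerns all codes and a suboptimal decoder.

For the best dictionaries, the capacity of the MNN is known up to a constant factor from Polyanskiy [12] and Tomamichel and Tan [16], and Moulin [10] narrows the constant. The two networks agree on dictionaries of constant weight. Therefore the first and second order rates studied in mismatched decoding [3, 15] cannot separate them. We separate them in the third order term.

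The paper has the following plan. Section 2 fixes the definitions. Section 3 gives the guarantees in the table, and Section 4 shows that they are sharp. Section 5 compares the best dictionaries, and Section 6 states open problems.

## 2 Basic Definitions

We identify a pattern with the set of its 1's, a subset of $[n]=\{1,\dots,n\}$. A *dictionary* $D$ is a nonempty set of patterns. For a pattern $X$, let $X_p$ be the random subset obtained by omitting each element independently with probability $p$. (In [8] the number of omissions is fixed instead.) Throughout, $p\in(0,1)$ is fixed, $n$ is large, and
$$r=1-p,\qquad \tau=(\ln^2 n/n)^r .$$

**Definition 2.1** On input $Y$, the *MNN* outputs a smallest $Z\in D$ with $Y\subseteq Z$. For $\lambda\ge1$, the *$\lambda$-HNN* outputs a $Z\in D$ that minimizes
$$d_\lambda(Z,Y)=|Z\setminus Y|+\lambda|Y\setminus Z| .$$
Both break ties uniformly at random. The *HNN* is the case $\lambda=1$. □

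**Definition 2.2** For $X\in D$, let $e_\infty(X,p)$ be the probability that the MNN does not output $X$ on input $X_p$. Let $e_\lambda(X,q)$ be the corresponding probability for the $\lambda$-HNN on input $X_q$. Their averages over $X\in D$ are $\bar e_\infty(p)$ and $\bar e_\lambda(q)$. □

**Definition 2.3** Let $S\subseteq X$ be the omitted set and $Y=X\setminus S$. The *type* of a pattern $Z$ is the triple
$$t=|S\cap(X\setminus Z)|,\qquad f=|Y\setminus Z|,\qquad b=|Z\setminus X|.$$
A stored pattern $Z\ne X$ is a *rival* if $t\ge b+\lambda f$. □

Note that $|X\setminus Z|=t+f$ and
$$d_\lambda(Z,Y)-d_\lambda(X,Y)=b+\lambda f-t. \tag{1}$$
Hence the $\lambda$-HNN can err only if there is a rival. Every rival has $t\ge1$ and
$$b\le t,\qquad f\le t/\lambda,\qquad \min(b,f)\le t/(1+\lambda). \tag{2}$$
These three inequalities produce the three exponents in the table.

**Example 2.1** Store $X=\{1,2,3,4\}$ and $Z=\{1\}$, and let $Y=\{1,2\}$. The MNN outputs $X$. The HNN outputs $Z$, which is a rival of type $(2,1,0)$. □

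## 3 A Recall Guarantee for Hamming Neural Networks

We first estimate how much information survives from $m$ features.

**Lemma 3.1** There are $c\in(0,1)$ and $K_0\ge1$, depending only on $p$, with the following properties for large $n$. Put
$$k_m=(r+1/\ln n)m-c\sqrt m ,$$
and let $N_m$ be the number of subsets of $[n]$ of size at most $k_m$. Then for $0\le m\le n$:

(a) $P(\mathrm{Bin}(m,r')\le k_m)\ge c$ whenever $r'\le r+1/\ln n$;

(b) $N_m\le (K_0/\tau)^m$.

**Proof.** For (a) we may take $r'=r+1/\ln n$, which lies in $[r,1-p/2]$. By the Berry–Esseen theorem there are $m_0\ge1$ and $c_1>0$, depending only on $p$, such that $P(\mathrm{Bin}(m,r')\le r'm-\sqrt m)\ge c_1$ for $m\ge m_0$. For $m<m_0$ the value $0$ has probability at least $(p/2)^{m_0}$, and $k_m\ge0$ if $c\le r$. Take $c=\min(c_1,r,(p/2)^{m_0})$.

For (b), we have $N_0=1$. For $m\ge1$,
$$N_m\le (n/m)^{k_m}(1+m/n)^n\le e^m(n/m)^{k_m}.$$
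With $v=\ln n/\sqrt m$, this gives
$$N_m^{1/m}\le e^2(n/m)^{r-c/\sqrt m}=e^2\,\tau^{-1}\,v^{2r}e^{-cv}\,m^{c/\sqrt m}.$$
Both $v^{2r}e^{-cv}$ and $m^{c/\sqrt m}$ are bounded. □

The next lemma limits the number of recallable patterns around any center. It is a change of measure bound of the kind used in [13].

**Lemma 3.2** For any dictionary $D$, any $V\subseteq[n]$ and any integers $a,m\in[0,n]$,
$$\sum_{X\in D:\ |V\setminus X|=a}P\big(\text{the MNN outputs $X$ on $X_p$, and }|X_p\setminus V|\le k_m\big)\le p^{-a}N_m .$$

**Proof.** If $|V\setminus X|=a$ and $Y\subseteq X$, then
$$P(X_p=Y)\le P(X_p\cap V=Y\cap V)=p^{-a}P(V_p=Y\cap V).$$
For each $Y$ the probabilities of the different outputs add up to at most 1. Hence the sum is at most $p^{-a}\sum_Y P(V_p=Y\cap V)$, taken over all $Y$ with $|Y\setminus V|\le k_m$. The sum over $Y\cap V$ is 1, and $Y\setminus V$ takes at most $N_m$ values. □

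**Theorem 3.1** Fix $p\in(0,1)$ and $\lambda\ge1$, and put $\epsilon_0=c/4$. There is a constant $K$ such that the following holds for all large $n$, all $q\in(0,1)$ and all dictionaries $D$. Let $G=\{X\in D: e_\infty(X,p)\le\epsilon_0\}$.

(a) If $G=D$, then $e_\lambda(X,q)\le Kq/\tau$ for every $X\in D$.

(b) If $G=D$, then $\bar e_\lambda(q)\le Kq/\tau^{1/(1+\lambda)}$.

(c) In general, $\bar e_\lambda(q)\le |D\setminus G|/|D|+Kq/\tau^{1/\lambda}$.

**Proof.** See Appendix. □

The proof uses Lemma 3.2 twice. Centered at the correct pattern, the lemma limits the number of rivals in terms of $b$. Centered at a rival, it limits the number of patterns that this rival can harm in terms of $f$. For the second use we enlarge the omitted set at random and count from the other side. This step is inspired by the encoding arguments of Alweiss et al. [1] and Park and Pham [11].

## 4 Dictionaries that Separate the Networks

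Our dictionaries combine a long common stem with short tags. The tags identify the patterns for the MNN, while omissions in the stem mislead the HNN.

**Lemma 4.1** Fix $p,\epsilon\in(0,1)$ and let $m=\lceil\ln^2n\rceil$. There is a constant $\kappa\in(0,1)$ such that, for large $n$, any set of $n'=\lfloor n/3\rfloor$ elements has a family $\mathcal F$ of at least $(\kappa/\tau)^m$ subsets of size $m$ with the following property. For each $F\in\mathcal F$, the probability that $F_p$ is empty or lies in another member of $\mathcal F$ is at most $\epsilon$.

**Proof.** Put $k=rm-\sqrt{m/\epsilon}$, and draw $N=\lceil(\epsilon/4)(n'/m)^k\rceil$ uniform $m$-subsets independently. By Chebyshev's inequality, $P(|F_p|<k)\le\epsilon/4$. A given set of size at least $k$ lies in one of the other $N-1$ draws with probability at most $(N-1)(m/n')^k\le\epsilon/4$.

Therefore, for some outcome, at least half of the draws $F$ have probability at most $\epsilon$ that $F_p$ lies in another draw. These draws are distinct, and we keep them. The empty set lies in every draw, so the event $F_p=\emptyset$ is included. Finally, since $\ln n\le\sqrt m$,
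$$(n'/m)^k\ge(n'/m)^{rm}\,n^{-\sqrt{m/\epsilon}}\ge\big((n'/m)^r e^{-1/\sqrt\epsilon}\big)^m,$$
which gives the stated size. □

**Theorem 4.1** Fix $p,\epsilon\in(0,1)$ and $\lambda\ge1$. There is a constant $K$ such that the following hold for large $n$ and $q<1$, with $o(1)$ uniform in $q$.

(a) If $q\ge K\tau$, there is a dictionary in which all patterns have $e_\infty(X,p)\le\epsilon$ and some pattern has $e_\lambda(X,q)=1-o(1)$.

(b) If $q\ge K\tau^{1/(1+\lambda)}$, there is a dictionary in which all patterns have $e_\infty(X,p)\le\epsilon$ and $\bar e_\lambda(q)=1-o(1)$.

(c) If $q\ge K\tau^{1/\lambda}$, there is a dictionary in which a fraction $1-o(1)$ of the patterns have $e_\infty(X,p)\le\epsilon$ and $\bar e_\lambda(q)=1-o(1)$.

**Proof.** Take three disjoint blocks of $\lfloor n/3\rfloor$ coordinates. On the first block choose a family $\mathcal F$ of tags of size $f$, and on the second a family $\mathcal B$ of tags of size $b$, as follows.

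- In case (a), $\mathcal F$ has a single member, of constant size $f$ with $p^f\le\epsilon$, and $\mathcal B$ comes from Lemma 4.1. Put $\alpha=1$.
- In case (b), both families come from Lemma 4.1. Put $\alpha=1/(1+\lambda)$.
- In case (c), $\mathcal F$ comes from Lemma 4.1 and $\mathcal B=\{\emptyset\}$. Put $\alpha=1/\lambda$.

Let $t=b+\lceil\lambda f\rceil+1$. In every case $t\ge m$ and $t=m/\alpha+O(1)$. Since $\ln(1/\tau)=o(m)$, we have $\tau^{m/t}\le2\tau^\alpha$ for large $n$. Take $K=12e/\kappa$ and let $q\ge K\tau^\alpha$.

In the third block choose a stem $W$ of size $\lceil2t/q\rceil$. It fits, because this size is $O(m/\tau)=o(n)$. The number of $t$-subsets of $W$ is at most
$$(3e/q)^t\le(\kappa/2)^t(2\tau^\alpha)^{-t}\le 2^{-m}(\kappa/\tau)^m. \tag{3}$$
Assign a tag $B_T\in\mathcal B$ to each $t$-subset $T$ of $W$. By (3), these tags can be chosen distinct in cases (a) and (b). The dictionary consists of the *long* patterns $W\cup F$ for $F\in\mathcal F$, and the *short* patterns $(W\setminus T)\cup B_T$.

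Consider a long pattern, or a short pattern in case (a) or (b). At rate $p$, with probability at least $1-\epsilon$, the surviving part of its tag is nonempty and lies in no other tag. Then no other stored pattern contains the input, and the MNN is correct.

Now take a long pattern $X$ at rate $q$. The number of omissions in $W$ is binomial with mean at least $2t$. With probability at least $1-e^{-t/4}$, some $t$-subset $T$ of $W$ is therefore omitted. The short pattern indexed by $T$ then has type $(t',f',b)$ with $t'\ge t$ and $f'\le f$. By (1) it is strictly closer to the input than $X$ is. Hence $e_\lambda(X,q)\ge1-e^{-t/4}$.

In cases (b) and (c), the short patterns are at most a fraction $2^{-m}$ of the dictionary by (3). This proves all three statements. □

Theorems 3.1 and 4.1 establish the table of Section 1 for every fixed $\epsilon\in(0,\epsilon_0]$. For example, at $p=1/2$ the HNN is guaranteed to recall all patterns when $q=o(\ln n/\sqrt n)$, and almost all when $q=o(\sqrt{\ln n}/n^{1/4})$.

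**Remark:** The separation persists at rates arbitrarily close to the Shannon capacity of the Z-channel. Build the dictionary, with $\epsilon/2$ in place of $\epsilon$, on a small fixed fraction of the coordinates. Take its product with a nearly capacity achieving code of vanishing maximal error on the other coordinates. The error of the MNN grows by $o(1)$, the errors of the $\lambda$-HNN remain, and only $K$ changes.

## 5 Comparison on the Best Dictionaries

Fix $\epsilon\in(0,1)$. Let $M_\infty(n)$ be the largest size of a dictionary with $\bar e_\infty(p)\le\epsilon$, and let $M_1(n)$ be the largest size of a dictionary with $\bar e_1(p)\le\epsilon$. With $\Phi$ the standard normal distribution function, define
$$\theta=p^{1/r},\qquad \frac{\rho}{1-\rho}=\frac{r\theta}{p},\qquad \omega=\frac\rho r,$$
$$s_0=\Phi^{-1}(\epsilon)\sqrt{p\rho n},\qquad M_0=(1-\rho)^{-n}\theta^{-s_0}.$$
Then $1-\omega=(1-\rho)(1-\theta)$, and $\ln M_0$ is the usual two-term normal approximation for the Z-channel. Let $Q(Y)=\rho^{|Y|}(1-\rho)^{n-|Y|}$. Substitution shows that for $Y\subseteq X$,
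$$P(X_p=Y)=Q(Y)\,M_0\,\theta^{\,s_0-s},\qquad\text{where } s=|Y|-r|X|. \tag{4}$$

For either network, let $E$ be the set of inputs $Y$ for which some possible output contains $Y$. For $Y\in E$ choose such an output $g(Y)$, and put
$$s(Y)=|Y|-r|g(Y)|.$$
All choices of $g(Y)$ have the same size, so $s(Y)$ is well defined.

For the HNN, the inputs with nearly equal $s(Y)$ behave like an antichain. We prove this by Lubell's method of random chains [9].

**Lemma 5.1** Suppose that $r(1-\theta)<1/2$. There are $\eta,K>0$, depending only on $p$, with the following property. For the HNN on any dictionary, and any interval $J$ of length 1, let $E_J$ consist of the $Y\in E$ with $s(Y)\in J$, $|s(Y)|\le\eta n$ and $\big||Y|-\rho n\big|\le\eta n$. Then
$$\sum_{Y\in E_J}\binom n{|Y|}^{-1}\le K .$$

**Proof.** Choose $\beta$ with $1-\theta<\beta<1/(2r)$. Since $(1-\omega)/(1-\rho)=1-\theta$, for small $\eta$ every $Y\in E_J$ satisfies
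$$\frac{n-|g(Y)|}{n-|Y|}\le\beta .$$

The sum in the lemma is the expected number of members of $E_J$ on a uniformly random maximal chain from $\emptyset$ to $[n]$. Condition on the chain up to its first member $Y\in E_J$, and put $Z=g(Y)$. Let $Y'$ be the set reached $\ell$ steps later. Then $|Y'\setminus Z|$ is hypergeometric, with $\ell$ draws and mean at most $\beta\ell$.

Suppose that $Y'\in E_J$, and put $Z'=g(Y')$. Then
$$r(|Z'|-|Z|)=\ell-s(Y')+s(Y)\ge\ell-1 .$$
Since $Z'$ is a nearest pattern to $Y'$ and contains it,
$$|Z'|-|Y'|\le d_1(Z,Y')=|Z|-|Y'|+2|Y'\setminus Z| .$$
Hence $|Y'\setminus Z|\ge(\ell-1)/(2r)$. By Hoeffding's inequality for sampling without replacement [7], this has probability $O(e^{-\gamma\ell})$ for some $\gamma=\gamma(p)>0$. Summing over $\ell$ proves the lemma. □

**Theorem 5.1** For all fixed $p,\epsilon\in(0,1)$,
$$M_1(n)=\Omega(M_0)\quad\text{and}\quad M_\infty(n)=\Omega(\sqrt n\,M_0).$$

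**Proof.** See Appendix. □

**Theorem 5.2** For all fixed $p,\epsilon\in(0,1)$, we have $M_\infty(n)=O(\sqrt n\,M_0)$. If in addition
$$(1-p)\big(1-p^{1/(1-p)}\big)<\tfrac12, \tag{5}$$
then $M_1(n)=O(M_0)$.

**Proof.** See Appendix. □

The new part of these theorems is the upper bound on $M_1(n)$. The bounds on $M_\infty(n)$ are known [12, 16], and the lower bound on $M_1(n)$ is standard random coding. We include them because they take only a few more lines.

The left side of (5) decreases in $p$. At $p=3/8$ it is below $1/2$, because $(3/8)^8>5^{-5}$ gives $\theta>1/5$. Therefore, for every fixed $p\in[3/8,1)$ and $\epsilon\in(0,1)$,
$$M_\infty(n)/M_1(n)=\Theta(\sqrt n).$$
The MNN can fill about $\sqrt n$ adjacent weight classes at once. In this range of $p$, the HNN gains at most a constant factor over a single class.

## 6 Conclusion

This paper determined, for every fixed omission rate, how much noise a Hamming network must tolerate on a dictionary that a matcher network recalls reliably. The loss is polynomial in $n$, and no fixed weight $\lambda$ can replace the exact matching step.

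Two problems remain. We have not determined the order of $M_\infty(n)/M_1(n)$ when (5) fails, that is, for $p$ below about $0.37$. We expect it to be $\sqrt n$ there too, but the chain argument does not apply. It would also be interesting to find the constant factors in the three thresholds.

## A Appendix

**Proof of Theorem 3.1.** We may assume $q\le\tau^{1/(1+\lambda)}$, since otherwise all three bounds hold with $K=1$. For large $n$ we then have $q\le p/2$ and $r/(1-q)\le r+1/\ln n$. We bound the probability of each rival type $(t,f,b)$ in two ways.

*Counting around the correct pattern.* Suppose that $G=D$, and fix $X\in D$. Apply Lemma 3.2 with $V=X$, $a=t+f$ and $m=b$. By Lemma 3.1(a), each $Z\in D$ with $|X\setminus Z|=t+f$ and $|Z\setminus X|=b$ contributes at least $c-\epsilon_0\ge c/2$ to the sum. So there are at most $(2/c)p^{-t-f}N_b$ such patterns. Each has type $(t,f,b)$ with probability at most $\binom{t+f}{t}q^t$. Since $f\le t$,
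$$P\big(X\text{ has a rival of type }(t,f,b)\big)\le\frac2c\Big(\frac{4q}{p^2}\Big)^tN_b. \tag{6}$$

*Counting around the rival.* Now let $D$ be arbitrary, and fix $X\in G$. Put $L=\lfloor p/q\rfloor$. Let $S_1,\dots,S_L$ be independent subsets of $X$, each containing every element independently with probability $q$. Since $(1-q)^L\ge1-p$, we can add one more independent random subset so that the union $U$ contains every element independently with probability $p$. Write $S=S_1$. Then $X\setminus S$ is distributed as $X_q$, and $X\setminus U$ as $X_p$.

Let $I$ be the indicator that the MNN outputs $X$ on $X\setminus U$, and let $\psi(S)=\mathbb E[I\mid S]$. By symmetry, $\mathbb E[I\mid S_i]=\psi(S_i)$. The variables $\psi(S_i)$ are independent, and each has covariance $\operatorname{Var}\psi(S)$ with $I$. Bessel's inequality gives
$$L\operatorname{Var}\psi(S)\le\operatorname{Var}I\le1 .$$
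Call $S$ *typical* if $\psi(S)\ge1-c/2$. Since $\mathbb EI\ge1-c/4$, Chebyshev's inequality gives
$$P(S\text{ is not typical})\le\frac{16}{c^2L}\le\frac{32q}{c^2p}. \tag{7}$$

Let $A_X$ be the event that $S$ is typical and that there is a rival of type $(t,f,b)$ for the input $X\setminus S$. Condition on such an $S$, and fix such a rival $Z$. Then $|(X\setminus U)\setminus Z|$ has distribution $\mathrm{Bin}(f,r/(1-q))$. By Lemma 3.1(a) and typicality, the event
$$H_{X,Z}=\{I=1\text{ and }|(X\setminus U)\setminus Z|\le k_f\}$$
has conditional probability at least $c/2$. Hence
$$\frac c2P(A_X)\le\sum_Z P\big(H_{X,Z}\text{ and }|S\cap(X\setminus Z)|=t\big),$$
where $Z$ ranges over the stored patterns with $|X\setminus Z|=t+f$ and $|Z\setminus X|=b$.

The event $H_{X,Z}$ depends only on $U$ and the tie breaking. Given these, $S$ contains each element of $U$ independently with probability $q/p$. So each term is at most $(4q/p)^tP(H_{X,Z})$. Sum over $X\in G$ and exchange the two sums. For each $Z\in D$, apply Lemma 3.2 with $V=Z$, $a=b$ and $m=f$. Since $b\le t$, we obtain
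$$\frac1{|D|}\sum_{X\in G}P(A_X)\le\frac2c\Big(\frac{4q}{p^2}\Big)^tN_f. \tag{8}$$

*Summing over the types.* For (a) use (6) and put $\alpha=1$. For (b) use the smaller of (6) and (8) and put $\alpha=1/(1+\lambda)$. For (c) use (8) and put $\alpha=1/\lambda$. By (2) and Lemma 3.1(b), the factor $N_b$ or $N_f$ that occurs is at most $K_0^t\tau^{-\alpha t}$. Each $t$ has at most $(t+1)^2\le4^t$ rival types. The total over all types is therefore at most
$$\frac2c\sum_{t\ge1}\Big(\frac{16K_0\,q}{p^2\tau^\alpha}\Big)^t .$$
If the ratio of this series is at most $1/2$, the total is $O(q/\tau^\alpha)$. Otherwise the claimed bound is trivial for large $K$. In (b) and (c) we add the term (7), which is $O(q)$. In (c) we also add the fraction of patterns outside $G$. □

**Proof of Theorem 5.1.** Let $L$ be $1$ or $\lfloor\sqrt n\rfloor$. Draw $M$ patterns independently. For each, choose a weight uniformly among the $L$ consecutive integers starting at $\lfloor\omega n\rfloor$, and then a uniform pattern of that weight.

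Say that a draw $X$ *fails* if another draw of weight at most $|X|$ contains $X_p$. Given $|X|=w$ and $|X_p|=k$, this has probability at most
$$\frac ML\sum_{w'\le w}\frac{\binom{w'}k}{\binom nk}=\frac ML\cdot\frac{w+1}{k+1}\cdot\frac{\binom wk}{\binom nk}. \tag{9}$$

Put $\ell_w=\lfloor rw+s_0-A\rfloor$ for a constant $A$. Since $s_0/\sqrt{rpw}=\Phi^{-1}(\epsilon)+O(n^{-1/2})$, the Berry–Esseen theorem gives $P(|X_p|<\ell_w)\le\epsilon-n^{-1/2}$ when $A$ is large enough. By (4),
$$\frac{\binom wk}{\binom nk}=\frac{P(\mathrm{Bin}(w,r)=k)}{P(\mathrm{Bin}(n,\rho)=k)}\cdot\frac{\theta^{\,k-rw-s_0}}{M_0}.$$
At $k=\ell_w$, both binomial probabilities have order $n^{-1/2}$ and the exponent of $\theta$ is bounded. So (9) is $O(M/(LM_0))$ there. Each increase of $k$ by one multiplies (9) by at most $w/n\le(1+\omega)/2<1$, and each value of $k$ has probability $O(n^{-1/2})$. The expected average failure probability is thus at most
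$$\epsilon-n^{-1/2}+O\Big(\frac{M}{LM_0\sqrt n}\Big).$$
This is at most $\epsilon$ for some $M=\Omega(LM_0)$.

Fix an outcome that achieves this bound, and delete all draws that occur more than once. They always fail, so there are at most $\epsilon M$ of them, and deleting them does not raise the average. The MNN is correct whenever there is no failure, so $L=\lfloor\sqrt n\rfloor$ gives the bound on $M_\infty(n)$. For $L=1$ all stored patterns have the same weight. The nearest patterns to $X_p$ are then exactly those containing it, which gives the bound on $M_1(n)$. □

**Proof of Theorem 5.2.** Put $u(Y)=\big||Y|-\rho n\big|/\sqrt n$. We first show that there is a constant $A$ such that, for large $n$ and every $X\subseteq[n]$, the variable $s=|X_p|-r|X|$ satisfies
$$P\big(s-s_0\le A(1+u(X_p))\big)\ge\epsilon+n^{-1/2}. \tag{10}$$

Let $z=\Phi^{-1}(\epsilon)$, $\sigma=\sqrt{rp|X|}$ and $A_0=2/\min_{[z,z+1]}\Phi'$. If $\sigma\ge A_0$, the Berry–Esseen theorem gives
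$$P(s\le z\sigma+A_0)\ge\Phi(z+A_0/\sigma)-1/\sigma\ge\epsilon+1/\sigma\ge\epsilon+n^{-1/2}.$$
If $\sigma<A_0$, then $|X|$ is bounded, and so is $s-z\sigma$. Hence for some constant $A_1$, the event $s\le z\sigma+A_1$ has probability at least $\epsilon+n^{-1/2}$ for every $X$. Moreover,
$$z\sigma-s_0=z\sqrt p\,\big(\sqrt{r|X|}-\sqrt{\rho n}\big)=O\Big(\frac{\big|r|X|-\rho n\big|}{\sqrt n}\Big)=O\Big(1+u(X_p)+\frac{|s-s_0|}{\sqrt n}\Big).$$
So for large $n$ and a suitable $A$, that event implies $s-s_0\le A(1+u(X_p))$. This proves (10).

Now let $D$ have average error at most $\epsilon$ for one of the two networks, and choose $X$ uniformly from $D$. With probability at least $n^{-1/2}$, the recall is correct and the event in (10) occurs. For each input the output probabilities add up to at most 1. Hence (4) gives
$$|D|\le\sqrt n\,M_0\,\Sigma,\qquad \Sigma=\sum_{\substack{Y\in E\\ s(Y)-s_0\le A(1+u(Y))}}Q(Y)\,\theta^{\,s_0-s(Y)}. \tag{11}$$
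By Hoeffding's inequality, $Q(u>x)\le2e^{-2x^2}$. Therefore
$$\Sigma\le\sum_YQ(Y)\,\theta^{-A(1+u(Y))}=O(1),$$
which proves the bound on $M_\infty(n)$.

For the HNN, assume (5) and take $\eta$ from Lemma 5.1, reduced if necessary so that $\eta<\min(\rho,1-\rho)/2$. The terms of $\Sigma$ with $u(Y)>\eta\sqrt n$ contribute at most $2e^{-2\eta^2n}\theta^{-A(1+\sqrt n)}$. The terms with $s(Y)<-\eta n$ contribute at most $\theta^{\,s_0+\eta n}$. Both amounts are $e^{-\Omega(n)}$. For large $n$, no term has $s(Y)>\eta n$.

For the remaining $Y$, Stirling's formula and Pinsker's inequality give
$$Q(Y)=O(n^{-1/2})\,e^{-2u(Y)^2}\binom n{|Y|}^{-1}.$$
Group these $Y$ by the integer $j=\lceil s(Y)-s_0\rceil$. In group $j$ we have $\theta^{\,s_0-s(Y)}\le\theta^{-j}$ and $u(Y)\ge u_j$, where $u_j=\max(0,(j-1)/A-1)$. Applying Lemma 5.1 to each group,
$$\Sigma\le O(n^{-1/2})\sum_{j\in\mathbb Z}\theta^{-j}e^{-2u_j^2}+e^{-\Omega(n)}=O(n^{-1/2}).$$
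By (11), $M_1(n)=O(M_0)$. □
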